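\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Regret of Polynomial-Time Pair-Matching in Stochastic Block Models with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study pair-matching, a bandit problem in which a learner queries $T$ distinct pairs of nodes of a stochastic block model with $K$ communities and signal strength $s$. The regret is the expected number of queries that cross two communities. Giraud, Issartel, Leh\'ericy and Lerasle conjectured that polynomial-time strategies suffer linear regret until $T$ is of order $K^4/s^2$. We disprove this conjecture. For $s\geq e^{-K}$, we give a linear-time strategy with regret $O(K^3\log(e/s)/s^2+K\sqrt{T}/s)$. A minimax lower bound shows that this strategy is rate optimal whenever the second term dominates. We also give evidence for the exponent $3$: with $K^{3-\Omega(1)}/s^2$ non-adaptive queries, low-degree polynomials cannot recover even one community.
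\end{abstract}

\section{Introduction}
In many networks (e.g., protein interactions, online games, recommendation systems), checking whether two individuals match is costly, and one wants to find many matches with few checks. This is a bandit problem whose arms are the pairs of individuals. Since each arm can be played only once, learning is possible only if the network has some hidden structure. Giraud, Issartel, Leh\'ericy and Lerasle \cite{gill} formalized this task under the name \emph{pair-matching}, taking the hidden structure to be a Stochastic Block Model (SBM).

In their model, the nodes are divided into $K$ hidden communities. Two nodes are linked with probability $p$ if they share a community, and with probability $q<p$ otherwise. The learner queries $T$ distinct pairs sequentially and pays one unit for each pair whose nodes lie in different communities. The signal strength is $s=(p-q)^2/(p+q)$.

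For $K=2$, \cite{gill} proved that the optimal regret has order $T\wedge\sqrt{T}/s$ and is attained in polynomial time. For general $K$, they conjectured \cite[Section 5]{gill} that the optimal regret has order
\begin{align}
&T\wedge\Big(\frac{K^2\log^2K}{s^2}\vee\frac{K\sqrt{T}}{s}\Big)&&\text{among all strategies,}\label{conj:stat}\\
&T\wedge\Big(\frac{K^4}{s^2}\vee\frac{K\sqrt{T}}{s}\Big)&&\text{among polynomial-time strategies.}\label{conj:poly}
\end{align}
Both rates correspond to a two-stage plan. One first queries all pairs among $N$ nodes and clusters them, and then uses one cluster to screen new nodes. Clustering becomes possible at $N\asymp K\log(K)/s$ \cite{banks}, but it is believed to be computationally hard below the Kesten--Stigum threshold $N\asymp K^2/s$ \cite{decelle}. The first stage costs about $N^2$ queries. However, a learner does not have to query a complete graph, and it needs only one of the $K$ communities. This leads to two questions:
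\begin{itemize}
\item (i) Can an efficient strategy have sublinear regret with far fewer than $K^4/s^2$ queries?
\item (ii) If so, which property of the queried pairs makes this possible, and how far can the budget be reduced?
\end{itemize}

We make three contributions. First, we answer (i) positively with a linear-time strategy, and thus (\ref{conj:poly}) is false. For fixed $p$ and $q$, its regret is $O(K^3+K\sqrt{T})$. Second, we prove the minimax lower bound $\Omega(T\wedge K\sqrt{T}/s)$, so that for fixed $p$ and $q$ the strategy is optimal for all $T\geq K^4$. Conjecture (\ref{conj:poly}) would allow this rate only from $T\asymp K^6$ on. Third, we answer (ii) for non-adaptive queries and low-degree polynomials. In that setting, going below $K^4/s^2$ requires about $K$ nodes that are each queried about $K^2/s^2$ times, and about $K^3/s^2$ queries are needed. The first two results are unconditional. The third is evidence, and not a proof, that the exponent $3$ is optimal for efficient adaptive strategies. We do not settle (\ref{conj:stat}).

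\section{Preliminaries}
This section fixes the notation, the model and the two problems that we study.

\subsection{Notations}
We write $[K]=\{1,\ldots,K\}$, and $\wedge$ and $\vee$ for minimum and maximum. Let $\I_{\{E\}}$ denote the indicator of an event $E$. We assume $K\geq2$ and, as in \cite{gill},
\[
0<q<p\leq 1/2,\qquad p/q\leq\rho,
\]
where $\rho$ is a constant. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. We set
\[
\Delta=p-q,\quad s=\frac{\Delta^2}{p+q},\quad \lambda=\log\frac{e}{s},\quad \bar p=q+\frac{\Delta}{K},\quad \sigma=\frac{\Delta^2}{q(1-p)},\quad\gamma=\sqrt{2(1+\rho)}.
\]
\begin{remark}\label{rem:sigma}
We have $s\leq1/2$ and $\sigma\leq\gamma^2s\leq1+\rho$. Both KL-divergences between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ are at most $\sigma$, since the $\chi^2$-divergences are.
\end{remark}

\subsection{Definitions}
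\begin{definition}
\emph{SBM with $K$ communities}. Each node $v\in[n]$ has a label $y_v\in[K]$. Let $x_{uv}=\I_{\{y_u=y_v\}}$. Given the labels, the entries $A_{uv}=A_{vu}\sim\mathrm{Ber}(q+\Delta x_{uv})$ are independent over unordered pairs. In the \emph{independent model}, the labels are i.i.d.\ uniform. In the \emph{balanced model}, the labelling is uniform among those with $n/K$ nodes in each community.
\end{definition}
\begin{definition}
\emph{Strategy and regret}. A strategy queries $T$ distinct pairs. It chooses each pair from the earlier answers and its internal randomness, and then observes the corresponding entry of $A$. A pair $\{u,v\}$ is \emph{good} if $x_{uv}=1$ and \emph{bad} otherwise. The regret $R$ is the expected number of bad queries.
\end{definition}
The setting of \cite{gill} is the balanced model, with strategies that are invariant under relabelling of the nodes. Such a strategy has the same regret for every balanced labelling, and any strategy becomes invariant after a random permutation of the nodes. We work in the independent model and transfer the results with the following lemma.
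\begin{lemma}\label{lem:transfer}
Let $n\geq4KT$. The regrets of any strategy in the two models satisfy
\[
R_{\rm bal}\leq e\,R_{\rm ind},\qquad |R_{\rm bal}-R_{\rm ind}|\leq 4KT^2/n.
\]
\end{lemma}

\subsection{Problems}
Our main problem is to minimize $R$ with a running time polynomial in $T$. For fixed $K$, the rates (\ref{conj:stat}) and (\ref{conj:poly}) agree up to constants, so the issue is the dependence on $K$. Our second problem is to find a first community when the queries are fixed in advance.
\begin{definition}
\emph{Design and hubs}. A design is a fixed set $H$ of pairs, on which we observe $A_H=(A_e)_{e\in H}$. Given $\delta\in(0,1)$, a \emph{hub} is a node that belongs to more than $K^{2-\delta}/s^2$ pairs of $H$.
\end{definition}
\begin{definition}
\emph{Advantage}. For a pair $\{u,v\}\notin H$, the advantage of a function $f=f(A_H)$ is $\mathrm{Adv}_{uv}(f)=\Cov(f,x_{uv})^2/\Var(f)$. It is zero if $f$ is constant.
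\end{definition}
\begin{remark}\label{rem:adv}
In the independent model, recovering all communities gives $f=x_{uv}$, whose advantage is of order $K^{-1}$. Recovering one community gives $f=\I_{\{y_u=y_v=a\}}$, whose advantage is of order $K^{-2}$. Since one community suffices for pair-matching, a relevant lower bound has to show that the advantage is $o(K^{-2})$.
\end{remark}

\section{Main Results}
We state the lower bounds first, and then the strategy that disproves (\ref{conj:poly}).

\subsection{Lower Bounds}
The first bound holds for all strategies, whatever their running time.
\begin{thm}[Minimax lower bound]\label{thm:LB}
In the independent model, and in the balanced model with $n\geq CKT^2$, every strategy satisfies
\[
R\geq c\Big(T\wedge\frac{K\sqrt{T}}{s}\Big).
\]
\end{thm}
The second bound concerns the cost of finding a first community.
\begin{thm}[Low-degree lower bound]\label{thm:LD}
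Fix $\delta\in(0,1)$ and let $K$ be large enough in terms of $\delta$ and $\rho$. In the independent model, let $H$ be a design with
\begin{equation}\label{LD:cond}
|H|\leq K^{4-\delta}/s^2\qquad\text{and at most $K^{1-\delta}$ hubs.}
\end{equation}
Let $\{u,v\}\notin H$ be a pair of nodes that are not hubs. Then every polynomial $f(A_H)$ of degree at most $(\log K)^{1.4}$ satisfies
\[
\mathrm{Adv}_{uv}(f)\leq K^{-2-\delta/4}.
\]
\end{thm}
When $1/s$ is polynomial in $K$, this degree is super-logarithmic in $|H|$, which is the usual proxy for polynomial time \cite{sw}. Theorem \ref{thm:LD} covers the following cases:
\begin{itemize}
\item {\bf Designs without hubs:} low-degree polynomials fail up to $K^{4-\delta}/s^2$ queries. This agrees with the reasoning behind (\ref{conj:poly}).
\item {\bf Arbitrary designs:} there are at most $2|H|s^2/K^{2-\delta}$ hubs, so (\ref{LD:cond}) holds whenever $|H|\leq K^{3-2\delta}/(2s^2)$.
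\end{itemize}

\subsection{Upper Bound}
Our strategy starts from one node and repeatedly doubles a set $S$ of nodes from the community of that node. We call the members of $S$ \emph{anchors}. While $|S|$ is much smaller than $1/s$, the edges between a candidate and the anchors are too few to classify the candidate. We then compare the candidate with the anchors through a pool of unclassified nodes. The required pool size is proportional to $1/|S|$ and the number of candidates is proportional to $|S|$, so every such doubling has about the same cost.

A node is \emph{fresh} if it has not been used before. For an integer $j\geq1$, let
\[
C_0=2^{17}\gamma^4,\quad \Lambda=1+\lfloor\log_4T\rfloor,\quad j_0=\Big\lceil\frac{C_0}{s}\Big\rceil,\quad h_j=j\wedge\Big\lfloor\frac1s\Big\rfloor,\quad M_j=\Big\lceil\frac{C_0K^2}{h_js^2}\Big\rceil.
\]
Given estimates $\hat p$ of $\bar p$ and $\hat\Delta$ of $\Delta$, we use two kinds of votes on a candidate $v$.
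\begin{itemize}
\item A {\bf direct vote} uses a set $J$ of $j_0$ anchors. It is ``yes'' if
\begin{equation}\label{direct}
\sum_{u\in J}(A_{uv}-\hat p)\geq j_0\hat\Delta/4.
\end{equation}
\item An {\bf indirect vote} uses a set $J$ of $h_j$ anchors and a pool $P$ of $M_j$ other nodes. It is ``yes'' if
\begin{equation}\label{indirect}
\sum_{w\in P}X_w(A_{vw}-\hat p)\geq\frac{h_jM_j\hat\Delta^2}{4K},\qquad\text{where } X_w=\sum_{u\in J}(A_{uw}-\hat p).
\end{equation}
\end{itemize}

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1: Pair-matching by doubling.}\\
{\bf Input:} $K,T,s,\rho$. The algorithm halts as soon as it has made $T$ queries.
\begin{enumerate}
\item Query $\lceil C_0K\Lambda/s\rceil$ disjoint pairs. Let $\hat p$ be the average answer and $\hat\Delta=\sqrt{s\hat p}$. Let $S$ consist of one fresh node.
\item While $\binom{|S|}{2}<T$, run the following \emph{round}, with $j=|S|$ and $\ell=\Lambda\wedge\lfloor j/j_0\rfloor$.
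\begin{enumerate}
\item Take $\ell$ disjoint sets of $j_0$ anchors. They define the direct votes $1,\ldots,\ell$.
\item Take $\Lambda-\ell$ pools of $M_j$ fresh nodes, and query each pool node against the first $h_j$ anchors. The pools define the indirect votes $\ell+1,\ldots,\Lambda$.
\item Take $8Kj$ fresh candidates. For each of them, perform the votes in order. Reject the candidate as soon as at least half of its votes so far are ``no''. Accept it if it survives all $\Lambda$ votes.
\item If at least $j$ candidates are accepted, add $j$ of them to $S$.
\end{enumerate}
\item Query the pairs inside $S$ that have not been queried yet.
\end{enumerate}
\hrule\medskip

\begin{thm}[Upper bound]\label{thm:UB}
Let $n\geq4KT$. Algorithm 1 uses $O(T)$ arithmetic operations, and in both models its regret satisfies
\begin{equation}\label{UB}
R\leq C\Big(\frac{K^2(K+\lambda)\lambda}{s^2}+\frac{K\sqrt{T}}{s}\Big).
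\end{equation}
In particular, $R\leq C(K^3\lambda/s^2+K\sqrt{T}/s)$ if $s\geq e^{-K}$.
\end{thm}
Comparing (\ref{UB}) with (\ref{conj:poly}) and with Theorem \ref{thm:LB} gives the following.
\begin{cor}[The conjectured polynomial-time rate is false]\label{cor:false}
Let $K\to\infty$, $\log(1/s)=o(K)$ and $n\geq4KT$. If $K^3\lambda/s^2=o(T)$ and $T=o(K^6/s^2)$, then the regret of Algorithm 1 is of smaller order than (\ref{conj:poly}). If $T\geq K^4\lambda^2/s^2$, then its regret is at most $CK\sqrt{T}/s$, which matches Theorem \ref{thm:LB}.
\end{cor}
For instance, for fixed $p,q$ and $T=K^4$, conjecture (\ref{conj:poly}) predicts a regret of order $T$, while Algorithm 1 has regret $O(T^{3/4})$. The algorithm does not need to know $p$ and $q$.

The doubling can also be done with a fixed design. Hence, the exponent $3$ obtained from Theorem \ref{thm:LD} is attained by an efficient rule in the same non-adaptive setting.
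\begin{thm}[Upper bound for a fixed design]\label{thm:UB2}
Let $K\to\infty$ in the independent model, with $p,q$ known and $n$ large enough. For any two nodes $u,v$, there are a design $H\not\ni\{u,v\}$ with $|H|\leq CK^3\log^3(K/s)/s^2$ and a function $f(A_H)$, computable with $O(|H|)$ operations, such that
\[
\mathrm{Adv}_{uv}(f)\geq(1-o(1))K^{-2}.
\]
For any fixed $\delta\in(0,1)$ and large $K$, neither $u$ nor $v$ is a hub of $H$.
\end{thm}

\subsection{Comparison to the literature}
To our knowledge, regret bounds for pair-matching were previously available only for $K=2$ \cite{gill}. In that case Theorem \ref{thm:LB} recovers their lower bound, while their upper bound is better than (\ref{UB}) by logarithmic factors in $1/s$ for small $T$. Our gain is in the dependence on $K$. The Kesten--Stigum threshold can be crossed efficiently on a fully observed graph with $N$ nodes when $K$ exceeds $\sqrt{N}$ \cite{chin}. We do not use this phenomenon, and Theorem \ref{thm:LD} indicates that for bounded $p/q$ the gain has to come from unevenly distributed queries.

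A cubic query cost is known for detecting one planted clique or dense subgraph on a fraction $1/K$ of the nodes \cite{mac,hmp}. Those tests use the larger degrees of the planted nodes, whereas in the SBM the degree of a node carries no information on its label. Comparing nodes through common neighbors is classical (see e.g., \cite{cx}), and so are growing a partition in stages \cite{ck} and sequential testing. Screening candidates against known members is the second stage of \cite{gill}. The new point in Algorithm 1 is the shrinking pool, which takes us from one anchor to $1/s$ anchors at a cost of order $K^3/s^2$ per doubling.

For the planted clique, \cite{mvw} found the low-degree detection threshold over all non-adaptive designs, treating nodes of high degree separately. Theorem \ref{thm:LD} is an analogue for recovery in the SBM. It relies on the cumulant bound of \cite{sw}, which was applied to the fully observed SBM in \cite{lg}.

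\section{Proofs}
We give here the proof of Theorem \ref{thm:UB}. Its two auxiliary lemmas and all the other statements are proved in the appendix.

\subsection{Proof of Theorem \ref{thm:UB}}
Every query of a round involves a node that is fresh in that round, and different votes use different pairs. Thus no pair is repeated. Step 3 can exhaust the budget because $\binom{|S|}{2}\geq T$. We draw each fresh node only when it is first queried, so at most $2T$ nodes are used. Storing the sums $X_w$, each query costs $O(1)$ operations on average.

By Lemma \ref{lem:transfer}, it suffices to treat the independent model. In the analysis, we let the algorithm run without a budget on an infinite supply of nodes. The actual run consists of the first $T$ queries of this run. We need the estimates to satisfy
\begin{equation}\label{calib}
\Delta/\gamma\leq\hat\Delta\leq\Delta,\qquad|\hat p-\bar p|\leq\frac{\hat\Delta}{8\sqrt{K}}.
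\end{equation}
\begin{lemma}\label{lem:calib}
The estimates of Step 1 satisfy (\ref{calib}) with probability at least $1-2\cdot4^{-\Lambda}$.
\end{lemma}
\begin{lemma}\label{lem:vote}
Fix $\hat p,\hat\Delta$ satisfying (\ref{calib}). Condition on $y_v$ and on all the anchors having label $a$, and let the pool labels be i.i.d.\ uniform. Then a direct or indirect vote on $v$ answers the question ``is $y_v=a$?'' incorrectly with probability at most $1/64$.
\end{lemma}

Let $a$ be the label of the first anchor. A candidate is \emph{right} if its label is $a$, and \emph{wrong} otherwise. A round is \emph{clean} if (\ref{calib}) holds and all the anchors have label $a$ when the round starts.

\paragraph{One clean round.}
Condition on the answers and labels seen before a clean round with $|S|=j$. Given the label of a candidate, its votes are independent, since they use disjoint pairs and disjoint pools. By Lemma \ref{lem:vote}, at least half of its first $l$ votes are incorrect with probability at most $2^l64^{-l/2}=4^{-l}$. Therefore,
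\begin{equation}\label{survive}
\PP(\text{a wrong candidate survives $l$ votes})\leq4^{-l},\qquad
\PP(\text{a right candidate is rejected})\leq\sum_{l\geq1}4^{-l}=\frac13.
\end{equation}
Different candidates share the pools, and we will not use any independence between their votes.

The number $G$ of right candidates is binomial with mean $8j$. By Chebyshev's inequality, $G\geq4j$ with probability at least $1/2$. Given the labels of the candidates, (\ref{survive}) and Markov's inequality show that at least $G/4$ right candidates are accepted with probability at least $5/9$. Thus the round doubles $S$ with probability at least $1/4$. It follows that, for each $j$, the expected number of clean rounds with $|S|=j$ is at most $4$.

We now count the bad queries of the round. Direct votes on right candidates use only good pairs. By (\ref{survive}), direct votes on wrong candidates use at most $8Kj\cdot\frac43j_0$ queries in expectation. Indirect votes occur only if $j<\Lambda j_0$, in which case $\ell=\lfloor j/j_0\rfloor$. They use at most $j\Lambda M_j$ queries in Step 2(b). In expectation, they use at most $8j\Lambda M_j$ queries on right candidates, and at most $8Kj\cdot\frac43 4^{-\ell}M_j$ on wrong ones. Hence the expected number of bad queries of the round is at most
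\begin{equation}\label{cost}
b_j=11Kjj_0+\I_{\{j<\Lambda j_0\}}\,jM_j\big(9\Lambda+11K4^{-\lfloor j/j_0\rfloor}\big).
\end{equation}

\paragraph{Failure probability.}
In what follows, $j$ ranges over the powers of two with $\binom j2<T$. Each of them is smaller than $\sqrt{2T}+1$, so $\sum_jj\leq5\sqrt{T}$. Let $F$ be the event that (\ref{calib}) fails or that a clean round accepts a wrong candidate. By Lemma \ref{lem:calib}, (\ref{survive}) and $4^\Lambda\geq T$,
\[
T\,\PP(F)\leq T\Big(2+4\sum_j8Kj\Big)4^{-\Lambda}\leq162K\sqrt{T}.
\]
Outside $F$, all rounds are clean and Step 3 queries only good pairs. Therefore,
\begin{equation}\label{decomp}
R\leq\lceil C_0K\Lambda/s\rceil+162K\sqrt{T}+4\sum_jb_j.
\end{equation}

\paragraph{Summing over the rounds.}
The first term of (\ref{cost}) sums to at most $CK\sqrt{T}/s$. For the second term, the definitions of $h_j$ and $M_j$ give
\begin{equation}\label{jM}
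jM_j\leq C\frac{K^2}{s^2}\Big(1\vee\frac{j}{j_0}\Big).
\end{equation}
There are at most $C\lambda$ powers of two below $j_0$, and together they contribute at most $C\lambda(\Lambda+K)K^2/s^2$. For $j_0\leq j<\Lambda j_0$, the numbers $r=j/j_0$ form a geometric sequence of ratio $2$ in $[1,\Lambda)$. Thus $\sum r\leq2\Lambda$ and $\sum r4^{-\lfloor r\rfloor}\leq\sum_{i\geq1}(i+1)4^{-i}\leq1$. These values of $j$ contribute at most $C(\Lambda^2+K)K^2/s^2$. Since $\Lambda\leq C\sqrt{T}$, (\ref{decomp}) becomes
\begin{equation}\label{almost}
R\leq C\frac{K\sqrt{T}}{s}+C\frac{K^2}{s^2}\big(K\lambda+\lambda\Lambda+\Lambda^2\big).
\end{equation}
Finally, let $z=s\sqrt{T}/K$. Then $\Lambda\leq1+\log_2(Kz/s)\leq C(\log K+\lambda+\log(1+z))$, and so
\[
\lambda\Lambda+\Lambda^2\leq C(K+\lambda^2+z).
\]
Since $zK^2/s^2=K\sqrt{T}/s$, substituting this into (\ref{almost}) gives (\ref{UB}). \qed

\section{Future work}
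Theorem \ref{thm:LD} does not cover adaptive strategies. A reduction from a standard average-case assumption would be stronger evidence that $K^{3-o(1)}/s^2$ bad queries are unavoidable for efficient strategies at long horizons. We also do not know whether the factor $\lambda$, which counts the doublings, is necessary. Finally, our strategy queries a few nodes many times. It would be interesting to find the polynomial-time regret for large $K$ when the number of queries per node is limited, a constraint that \cite{gill} studied for $K=2$.

\appendix
\section{Detailed Proofs}

\subsection{Proof of Lemma \ref{lem:transfer}}
The number of bad queries is determined by the transcript and the labels of the $k\leq2T$ queried nodes. Suppose that $k_a$ of these nodes have label $a$. The probability of such an outcome in the balanced model, divided by its probability in the independent model, is either zero or
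\[
\frac{\prod_{a=1}^K\prod_{i=0}^{k_a-1}(n-Ki)}{\prod_{t=0}^{k-1}(n-t)}.
\]
Each value $n-Ki$ occurs at most $K$ times in the numerator. If we sort its factors in decreasing order and index them from $0$, factor $t$ is therefore at most $n-K\lfloor t/K\rfloor\leq n-t+K$. So the ratio is at most $(1+K/(n-2T))^{2T}\leq e^{4KT/n}\leq e$, which gives the first claim. It also bounds the total variation distance by $1-e^{-4KT/n}\leq4KT/n$, which gives the second. \qed

\subsection{Proof of Theorem \ref{thm:LB}}
By Lemma \ref{lem:transfer}, it suffices to treat the independent model. Conditioning on the internal randomness, we may assume that the strategy is deterministic. Let $G_v$ and $B_v$ be the numbers of good and bad queries that contain $v$, and let $d=1+\lfloor1/(8\sigma)\rfloor$. We first show by a change of measure that
\begin{equation}\label{LB:key}
\E[G_v\wedge d]\leq\frac{7}{K-1}\E[B_v].
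\end{equation}

Fix the labels of all nodes other than $v$. Let $\PP_a$ be the law given $y_v=a$, let $N_a$ be the number of queries between $v$ and nodes with label $a$, and let $g_a=\E_a[N_a\wedge d]$. Fix $a\neq b$. Stop the strategy when it selects a pair that brings $N_a$ or $N_b$ to $d$, before the answer is seen. If this never happens, stop at the end. Let $Z\in[0,d]$ be the value of $N_a$ at that time, and let $P_a,P_b$ be the laws of the stopped transcript.

Only the answers between $v$ and the communities $a$ and $b$ have different laws under $\PP_a$ and $\PP_b$. If $d=1$, none of them is seen and $\KL(P_b|P_a)=0$. If $d\geq2$, then $2d\sigma\leq4(d-1)\sigma\leq1/2$. In both cases, the chain rule and Remark \ref{rem:sigma} give
\[
2d\,\KL(P_b|P_a)\leq\tfrac12(\E_b[N_a]+g_b).
\]
We have $P_a(\omega)\leq2P_b(\omega)+2(\sqrt{P_a(\omega)}-\sqrt{P_b(\omega)})^2$ for each outcome $\omega$, and $\sum_\omega(\sqrt{P_a(\omega)}-\sqrt{P_b(\omega)})^2\leq\KL(P_b|P_a)$. Hence $\E_a[Z]\leq2\E_b[Z]+2d\,\KL(P_b|P_a)$. Moreover, $Z\leq N_a$ and $N_a\wedge d\leq Z+N_b$. Together these give
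\[
g_a\leq\tfrac52\E_b[N_a]+\E_a[N_b]+\tfrac12g_b.
\]
Summing over the ordered pairs $a\neq b$, we get $(K-1)\sum_ag_a\leq7\sum_{a\neq b}\E_b[N_a]$. Dividing by $K$ and averaging over the other labels proves (\ref{LB:key}).

Let $\Phi=\sum_v(G_v\wedge d)$. By (\ref{LB:key}), $\E[\Phi]\leq14R/(K-1)$. At most $\Phi$ good queries contain a node with $G_v<d$, and at most $\Phi/d$ nodes have $G_v\geq d$. Since no pair is repeated, there are at most $\Phi+(\Phi/d)^2/2$ good queries. If $R\leq T/4$, then with probability at least $1/2$ there are at least $T/2$ good queries, which forces $\Phi\geq(T/4)\wedge d\sqrt{T/2}$. Thus either $R>T/4$ or
\[
R\geq\frac{K-1}{28}\Big(\frac T4\wedge d\sqrt{T/2}\Big).
\]
The theorem follows from $d\geq1/(8\gamma^2s)$. \qed

\subsection{Proof of Theorem \ref{thm:LD}}
Let $D=\lfloor(\log K)^{1.4}\rfloor$, $Q=|H|$, $d_*=K^{2-\delta}/s^2$ and $e_0=\{u,v\}$. Until the last step of the proof, we condition on the labels of the hubs. Let $\mu$ be the largest number of hubs that share a label, with $\mu=1$ if there are no hubs. For a nonempty $F\subseteq H$, let $\kappa_F$ be the joint cumulant of the variables $x_e$, $e\in F\cup\{e_0\}$. Define
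\[
\Sigma=\sum_{F\subseteq H,\ 1\leq|F|\leq D}\sigma^{|F|}\kappa_F^2.
\]
The next lemma is the bound of Schramm and Wein \cite{sw} for binary observations. We include a proof for completeness.
\begin{lemma}\label{lem:sw}
If $f$ has degree at most $D$, then $\E[f(A_H)(x_{uv}-1/K)]^2\leq\Sigma\cdot\E[f(A_H)^2]$.
\end{lemma}
\begin{proof}
We may take $f$ multilinear. Let $\xi=x_{uv}-1/K$, which has mean zero, and $m_e=q+\Delta x_e$. Write $m^F=\prod_{e\in F}m_e$, and let $\partial_F$ denote the derivative in the variables of $F$. The moment-cumulant recursion gives
\[
\E[\xi m^{F'}]=\sum_{\emptyset\neq F\subseteq F'}\Delta^{|F|}\kappa_F\,\E[m^{F'\setminus F}].
\]
By linearity, $\E[\xi f(A_H)]=\E[\xi f(m)]=\sum_{F\neq\emptyset}\Delta^{|F|}\kappa_F\,\E[\partial_Ff(m)]$. On the other hand, the terms of the expansion $f(A_H)=\sum_F\partial_Ff(m)\prod_{e\in F}(A_e-m_e)$ are orthogonal given all the labels. Since $m_e(1-m_e)\geq q(1-p)$, Jensen's inequality gives
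\[
\E[f(A_H)^2]\geq\sum_F(q(1-p))^{|F|}\,\E[\partial_Ff(m)]^2.
\]
We conclude by the Cauchy--Schwarz inequality, as $\partial_Ff=0$ for $|F|>D$.
\end{proof}

Given $F$, let $k=|F|+1$. Let $G$ be the multigraph obtained from $F\cup\{e_0\}$ by merging the hubs that have equal labels, and let $V$ be its number of nodes.
\begin{lemma}\label{lem:struct}
If $\kappa_F\neq0$, then the following hold.
\begin{itemize}
\item[(a)] $G$ is connected and has no loops, and $3\leq V\leq D+2$.
\item[(b)] $F\cup\{e_0\}$ can be built from $e_0$ by adding edge-disjoint paths of $H$ one at a time. Each path starts at a non-hub that is already present, has only new non-hubs in its interior, and ends at a hub or at a node that is already present.
\item[(c)] $|\kappa_F|\leq k^kK^{-(V-1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G^\star$ be obtained from $F\cup\{e_0\}$ by merging all the hubs into one node $\star$. Suppose that the edges of $G^\star$ split into two nonempty sets $E_1,E_2$ with at most one common node. We claim that $(x_e)_{e\in E_1}$ and $(x_e)_{e\in E_2}$ are independent. If the sets have no common non-hub, the two families depend on disjoint sets of random labels. Otherwise they share one non-hub $w$, and one of them, say $E_2$, does not touch $\star$. Then $(x_e)_{e\in E_2}$ is a function of the differences $y_i-y_w$ modulo $K$, where $i\neq w$ ranges over the nodes of $E_2$. These differences are independent of the labels of the nodes of $E_1$, which proves the claim.

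A joint cumulant of two independent nonempty families is zero, so no such split exists. Since $e_0\notin H$, the multigraph $G^\star$ is therefore loopless and $2$-connected, with at least three nodes. In particular, the non-hubs induce a connected graph and each hub is adjacent to one of them. As $G$ has at most $D+1$ edges, (a) follows.

By the ear decomposition theorem \cite{whitney}, a loopless $2$-connected multigraph can be built from any of its edges by adding paths with two distinct old endpoints and new interior nodes. We apply this to $G^\star$ and $e_0$. If $\star$ is an interior node of a path, we cut that path into two at $\star$. This gives (b).

For (c), we use the formula
\[
\kappa_F=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\Big[\prod_{e\in B}x_e\Big],
\]
where $\pi$ ranges over the partitions of the $k$ edges. The expectation for $B$ is zero if $B$ connects two hubs with different labels. Otherwise it equals $K^{-r(B)}$, where $r(B)$ is the size of a spanning forest of $B$ in $G$. Since $G$ is connected, $\sum_{B\in\pi}r(B)\geq V-1$. Finally, $\sum_\pi|\pi|!$ counts ordered partitions and is at most $k^k$.
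\end{proof}

\paragraph{Bounding one term.}
Let
\[
W=4(2+\rho)(D+2)^2,\qquad\Theta=\big((D+1)^3W\big)^{D^{2/3}},\qquad\theta=\Theta K^{-2+\delta/3}.
\]
Since $D^{2/3}\leq(\log K)^{14/15}$, we have $\Theta=K^{o(1)}$. Take $F$ with $\kappa_F\neq0$, and fix a sequence of $t\leq k$ paths as in Lemma \ref{lem:struct}(b). The edges of $G$ have multiplicity at most $\mu$, so $k\leq(2D)\wedge(\mu V^2/2)$. Considering the cases $V\geq2D^{1/3}$ and $V<2D^{1/3}$, we get $k\leq D^{2/3}(V+2\mu)$. Using $\mu^k\leq k!\,e^\mu$,
\[
k^{2k}(\mu W)^t\leq e^\mu(k^3W)^k\leq\Theta^{V+3\mu}.
\]
By Lemma \ref{lem:struct}(c) and $V\geq3$,
\begin{equation}\label{LD:term}
\sigma^{|F|}\kappa_F^2\leq\Theta^{5\mu}K^{-2-\delta/3}\cdot\sigma^{|F|}\theta^{V-2}(\mu W)^{-t}.
\end{equation}

\paragraph{Summing over the paths.}
The factor $\sigma^{|F|}\theta^{V-2}(\mu W)^{-t}$ is a product of weights, one for each path. A path with $i$ interior nodes has weight $\sigma^{i+1}\theta^i/(\mu W)$, with an extra factor $\theta$ if it ends at a hub whose label is new. We bound the total weight of the choices for one path, given the earlier paths.
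\begin{itemize}
\item There are at most $D+2$ choices for the start.
\item There are at most $\mu(D+2)$ choices for an end that is an old non-hub or a hub with an old label. The other hubs contribute at most $K^{1-\delta}\theta\leq1$ in total.
\item There are at most $(2Q)^l$ choices for an interior with $2l$ nodes, since it splits into $l$ oriented pairs of $H$. There are at most $d_*(2Q)^l$ choices for an interior with $2l+1$ nodes, since its first node is a neighbor of the start, which is not a hub.
\end{itemize}
The total weight is thus at most
\[
\frac{2\mu(D+2)^2}{\mu W}\,(\sigma+\sigma^2\theta d_*)\sum_{l\geq0}(2Q\sigma^2\theta^2)^l.
\]
By Remark \ref{rem:sigma} and (\ref{LD:cond}), we have $\sigma\leq1+\rho$, $\sigma^2\theta d_*\leq K^{-2\delta/3+o(1)}$ and $2Q\sigma^2\theta^2\leq K^{-\delta/3+o(1)}$. For large $K$, the total weight is therefore at most $2(D+2)^2(2+\rho)/W=1/2$. The sequence of paths determines $F$. Summing (\ref{LD:term}) over sequences of all lengths $t\geq1$, we obtain
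\[
\Sigma\leq\Theta^{5\mu}K^{-2-\delta/3}.
\]

\paragraph{Removing the conditioning.}
There are at most $K^{1-\delta}$ hubs. By the union bound, $\PP(\mu\geq i)\leq K^{1-\delta i}\leq K^{-\delta i/2}$ for $i\geq i_0=\lceil2/\delta\rceil$. Hence
\[
\E[\Theta^{5\mu}]\leq\Theta^{5i_0}+\sum_{i>i_0}(\Theta^5K^{-\delta/2})^i=K^{o(1)},
\]
and $\E[\Sigma]\leq K^{-2-\delta/4}$ for large $K$. We apply Lemma \ref{lem:sw} to $f$ minus its unconditional mean, and average over the labels of the hubs with the Cauchy--Schwarz inequality. This gives $\Cov(f,x_{uv})^2\leq\E[\Sigma]\,\Var(f)$, as required. \qed

\subsection{Proof of Lemma \ref{lem:calib}}
The answers in Step 1 are i.i.d.\ $\mathrm{Ber}(\bar p)$. Let $\epsilon_0=\Delta/(8\gamma^2\sqrt{K})$. Since $\Delta\leq\rho q$, we have $\epsilon_0\leq q/2$. By Bernstein's inequality and $\Delta^2/p\geq s$,
\[
\PP(|\hat p-\bar p|>\epsilon_0)\leq2\exp\Big(-\frac{C_0K\Lambda}{s}\cdot\frac{\epsilon_0^2}{3p}\Big)\leq2\exp\Big(-\frac{C_0\Lambda}{192\gamma^4}\Big)\leq2\cdot4^{-\Lambda}.
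\]
Outside this event, $q/2\leq\hat p\leq p+q$. Then $\hat\Delta^2=\Delta^2\hat p/(p+q)$ lies in $[\Delta^2/\gamma^2,\Delta^2]$, and so $\epsilon_0\leq\hat\Delta/(8\sqrt{K})$. \qed

\subsection{Proof of Lemma \ref{lem:vote}}
Let $\epsilon=\bar p-\hat p$. Given the labels, each $A_{uw}-\hat p$ has variance at most $p$ and mean $\Delta(x_{uw}-1/K)+\epsilon$. This mean is at most $2\Delta$ in absolute value.

For a direct vote, each term of (\ref{direct}) has mean at least $3\hat\Delta/8$ if $y_v=a$, and at most $\hat\Delta/8$ otherwise. By Chebyshev's inequality, the error probability is at most
\[
\frac{j_0p}{(j_0\hat\Delta/8)^2}\leq\frac{64\gamma^2}{j_0s}\leq\frac1{64}.
\]

For an indirect vote, write $h=h_j$ and $M=M_j$. The terms $Z_w=X_w(A_{vw}-\hat p)$ of (\ref{indirect}) are i.i.d. Averaging over $y_w$,
\[
\E[Z_w]=h\Big(\frac{\Delta^2}{K}\I_{\{y_v=a\}}-\frac{\Delta^2}{K^2}+\epsilon^2\Big).
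\]
This is at least $h\hat\Delta^2/(2K)$ if $y_v=a$, and at most $h\hat\Delta^2/(64K)$ otherwise. An error therefore requires the sum in (\ref{indirect}) to deviate from its mean by at least $Mh\hat\Delta^2/(8K)$. Since $h\leq1/s$, we have $h\Delta^2\leq2p$. Thus
\[
\E[X_w^2\,|\,y_w]\leq hp+4h^2\Delta^2\leq9hp,\qquad\E[(A_{vw}-\hat p)^2\,|\,y_w]\leq p+4\Delta^2\leq3p.
\]
The two factors of $Z_w$ are independent given $y_w$, so $\Var(Z_w)\leq27hp^2$. By Chebyshev's inequality, the error probability is at most
\[
\frac{27Mhp^2\cdot64K^2}{M^2h^2\hat\Delta^4}\leq\frac{1728\gamma^4K^2}{Mhs^2}\leq\frac{1728}{2^{17}}\leq\frac1{64},
\]
as claimed. \qed

\subsection{Proof of Corollary \ref{cor:false}}
Since $\lambda=o(K)$, Theorem \ref{thm:UB} gives $R\leq C(K^3\lambda/s^2+K\sqrt{T}/s)$. If $K^3\lambda/s^2=o(T)$, both terms are $o(T)$. If $T=o(K^6/s^2)$, both terms are $o(K^4/s^2)$. The first claim follows because (\ref{conj:poly}) is at least $T\wedge K^4/s^2$. For the second claim, $T\geq K^4\lambda^2/s^2$ implies $K^3\lambda/s^2\leq K\sqrt{T}/s$. \qed

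\subsection{Proof of Theorem \ref{thm:UB2}}
We use $\hat p=\bar p$ and $\hat\Delta=\Delta$, which satisfy (\ref{calib}). Let $L=\lceil C_1\log(K/s)\rceil$ for a large constant $C_1$, and let $t=\lceil\log_2j_0\rceil\leq CL$. All the node sets below are disjoint and avoid $u$ and $v$. Let $U_0=\{o\}$, and let $U_i$ have $8KL2^i$ nodes for $1\leq i\leq t$. For each $0\leq i<t$, take $L$ pools of $M_{2^i}$ nodes.

The design joins each pool of level $i$ to all of $U_i\cup U_{i+1}$, and it joins $u$ and $v$ to all of $U_t$. By (\ref{jM}), each level has at most $CK^3L^2/s^2$ pairs, so $|H|\leq CK^3L^3/s^2$. The nodes $u$ and $v$ are in at most $CKL/s$ pairs, and hence they are not hubs for large $K$.

The rule accepts $o$ and proceeds level by level. A node of $U_{i+1}$ is accepted if more than half of its $L$ indirect votes are ``yes'', where the anchors are the first $h_{2^i}$ accepted nodes of $U_i$. The nodes $u$ and $v$ are treated in the same way with $L$ direct votes, which use the first $Lj_0$ accepted nodes of $U_t$. We set $f=1$ if both $u$ and $v$ are accepted, and $f=0$ otherwise or if the rule runs out of anchors.

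By Chernoff's bound, each $U_i$ with $i\geq1$ has at least $L2^i$ nodes with label $y_o$, except with total probability $te^{-L}$. Condition on such labels, and consider the votes whose anchors are the first nodes with true label $y_o$. By Lemma \ref{lem:vote} and the bound used for (\ref{survive}), each majority of these votes is incorrect with probability at most $4^{-L}$. If none is incorrect, then by induction on $i$ the rule uses exactly these anchors. By the union bound,
\[
\PP\big(f\neq\I_{\{y_u=y_v=y_o\}}\big)\leq te^{-L}+\frac{CKL}{s}4^{-L}\leq K^{-3}
\]
when $C_1$ is large enough. Therefore $\Var(f)$ and $\Cov(f,x_{uv})$ are both $(1+o(1))K^{-2}$, which gives the claimed advantage. \qed

\end{document}
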